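# Sharp Bounds on Frequency Sets and Reduced Plants in Structured H∞ Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract—** Nonsmooth H∞ synthesis works with finitely many frequencies, and large plants are often replaced by small ones. We determine how large these finite models must be to reproduce the closed-loop H∞ norm within ε for all admissible controllers at once. Admissible controllers are stable, give a closed loop of bounded gain, and have a bounded frequency response that varies on a scale no finer than 1/κ. For m controls and p measurements, $O(\kappa\,\varepsilon^{-(m+p-1/2)})$ frequencies suffice, whatever the order of the plant and the number of controller parameters. A reduced plant with that many states also reproduces closed-loop stability, up to a constant factor in the margin.

Both bounds are optimal in κ and ε, already for second-order controllers. For static gains with $m,p\ge2$ the optimal exponent is $m+p-2$, where the upper bound uses a matching condition if $m,p\ge3$.

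**Index Terms—** H∞ synthesis, structured controllers, frequency gridding, model reduction, semi-infinite programming, lower bounds.

## I. INTRODUCTION

This paper concerns the size of the finite models used in structured H∞ synthesis. Let $f(K)$ be the closed-loop H∞ norm produced by a controller $K$. The method of Apkarian and Noll [1] computes its steps from $f_\Omega(K)$, the largest gain over a finite frequency set $\Omega$, and enlarges $\Omega$ when this model predicts poorly. Its analysis needs $f_\Omega$ to approach $f$ uniformly on sets of controllers [1, Sec. VI-E], but gives no rate. The same paper discusses replacing the plant by one of low order [1, Example 4]. We ask how small $\Omega$, or the reduced plant, can be at accuracy ε.

The answers known to us depend either on the plant dynamics or on the number $d$ of controller parameters. Grids built from bounds on the variation of the response [2], [3] become finer as the plant becomes more oscillatory. Model reduction in the H∞ norm is limited by the Hankel singular values [4], which need not decay. Subspace methods converge rapidly near a minimizer [5], but do not aim at uniform accuracy. Among bounds that ignore the plant dynamics, the volume argument for cutting-set methods gives $O(\varepsilon^{-d})$ frequencies [6]. The technique of Dudley [7] and of Bronshtein and Ivanov [8] improves this to $O(\varepsilon^{-d/2})$.

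We show that neither dependence is necessary. For the admissible controllers defined in section II, our results are the following.

- A set of $O(\kappa\,\varepsilon^{-(m+p-1/2)})$ frequencies suffices. It is obtained by adding a peak frequency whenever the error exceeds ε (Theorem 1).
- For static gains the exponent is half the dimension of the set of real $m\times p$ matrices of rank at most two. If $m,p\ge3$ this uses a matching condition, without which we obtain the exponent $m+p-1$ (Theorem 2).
- If some controller is admissible, the same bounds hold for the order of a reduced plant, which also preserves stability margins up to a constant factor (Theorem 3 and Corollary 1).
- Except for the exponent $m+p-1$ above, all these bounds are optimal. The lower bounds apply to every frequency set and to every reduced plant with the same inputs and outputs (Theorem 4).

For a $10\times10$ static gain with matching, the exponent thus falls from 50 to 18, and cannot fall further.

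The upper bounds start from the rank-one subgradients of [1, Sec. IV]. The two factors of such a subgradient turn out to control the whole nonconvex remainder. This allows a packing argument, in the spirit of [7], [8] and of Minty's parametrization of monotone sets [9], in the space of factors instead of the space of controllers. The reduced plants use the fact that a smooth controller tolerates small displacements of the plant data in frequency, an idea found in Vinnicombe [10]. The lower bound on their order comes from counting connected components.

Section II fixes the setting, and section III derives minorants of the closed-loop gain. Sections IV and V treat frequency sets and reduced plants. Section VI proves the lower bounds.

## NOTATION

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the largest singular value. Transfer matrices are real, rational and proper unless stated otherwise, and *order* means McMillan degree. We use the variable $\zeta=(1-s)/(1+s)$, which preserves orders. A transfer matrix is then stable if it has no pole in the closed unit disc $\mathbb D$. A frequency is an angle $t\in[-\pi,\pi]$, with $\zeta=e^{jt}$.

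The letters $C,c$ denote positive constants that may change from line to line. They depend only on $m$, $p$ and the bound $M$ below, and in section V also on the dimensions of $w$ and $z$. Throughout, $0<\varepsilon\le1$.

## II. FINITE MODELS IN H∞ SYNTHESIS

Consider a plant $P$ with inputs $(w,u)$ and outputs $(z,y)$, where $u\in\mathbb R^m$ and $y\in\mathbb R^p$. Under the feedback $u=Ky+v$, the map from $(w,v)$ to $(z,y)$ is

$$
G(K)=\begin{bmatrix}T&G_{12}\\G_{21}&G_{22}\end{bmatrix}
=\begin{bmatrix}P_{11}+P_{12}K(I-P_{22}K)^{-1}P_{21}&P_{12}(I-KP_{22})^{-1}\\(I-P_{22}K)^{-1}P_{21}&(I-P_{22}K)^{-1}P_{22}\end{bmatrix}.
$$

A stable $K$ *stabilizes* $P$ if $G(K)$ exists and is stable. For minimal realizations this is internal stability. We set

$$
f(K,t)=\|T(K,e^{jt})\|,\qquad f(K)=\max_t f(K,t),\qquad f_\Omega(K)=\max_{t\in\Omega}f(K,t).
$$

A *peak* of $K$ is a frequency at which $f(K,t)=f(K)$.

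Fix $M\ge1$ and $\kappa\ge1$. Let $\mathcal K_M$ be the set of stable controllers, of any order, such that

$$
\|\partial_t^{\,l}K(e^{jt})\|\le M\kappa^l\qquad\text{for all }t\text{ and }l=0,1,2. \tag{1}
$$

The *admissible* controllers are

$$
\mathcal A_M=\{K\in\mathcal K_M:\ K\text{ stabilizes }P,\ \|G(K)\|_\infty\le M\}.
$$

A bound on $G_{22}$ is the device used in [1, (27)] to maintain stability. Structural constraints only shrink $\mathcal A_M$, so our upper bounds hold under any of them.

**Example 1. Controller classes.** Static gains of norm at most $M$ satisfy (1) with $\kappa=1$. By Bernstein's inequality, Laguerre expansions $\sum_{l\le k}X_l\zeta^l$ of H∞ norm at most $M$ satisfy it with $\kappa=k$. Any compact set of fixed-order realizations with Hurwitz state matrices satisfies it for some $M$. A fixed factor, such as an integrator, can be made part of $P$. □

For static gains we sometimes use the following matching condition.

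**(R)** At every frequency that is not a pole of $P$, we have $P_{22}=P_{21}R$ for some matrix $R$ with $\|R\|\le M$.

Under (R), $G_{22}(K)=G_{21}(K)R$ for every stabilizing $K$. By taking limits, such a factorization holds at all frequencies.

**Example 2. Matching.** Condition (R) holds if $w$ contains a disturbance added to the control input. In particular it holds, with $R=I$, for the stabilization channel of [1, (6)]. □

## III. MINORANTS IN CLOSED LOOP

Let $K,K'$ be stabilizing and put $\delta=K'-K$. Closing the loop around $G(K)$ with $\delta$ gives

$$
G(K')=G(K)+\begin{bmatrix}G_{12}\\G_{22}\end{bmatrix}\delta\,(I-G_{22}\delta)^{-1}\begin{bmatrix}G_{21}&G_{22}\end{bmatrix},
\qquad (I-G_{22}\delta)^{-1}=I+G_{22}(K')\delta, \tag{2}
$$

where blocks without an argument are taken at $K$.

Now let $K,K'\in\mathcal A_M$, let $t$ be a peak of $K$, and evaluate all matrices, including $\delta$, at $e^{jt}$. Choose unit singular vectors $z_0,w_0$ with $z_0^HT=f(K)w_0^H$, and put

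$$
a=G_{12}^Hz_0\in\mathbb C^m,\qquad b=G_{21}w_0\in\mathbb C^p. \tag{3}
$$

These vectors do not depend on $K'$, and $|a|,|b|\le M$.

**Lemma 1:** We have

$$
f(K',t)\ge f(K)+\operatorname{Re}a^H\delta b-M\,|\delta^Ha|\,|\delta b|. \tag{4}
$$

*Proof:* By (2), $z_0^HT(K')w_0=f(K)+a^H\delta b+a^H\delta\,G_{22}(K')\,\delta b$. Take real parts. ∎

Under matching, the remainder can be bounded in terms of $b$ alone.

**Lemma 2:** If (R) holds, then

$$
f(K',t)\ge f(K)+\operatorname{Re}a^H\delta b-6M^3|\delta b|^2. \tag{5}
$$

*Proof:* If $|\delta b|>1/(2M)$, then $f(K)+|a||\delta b|\le6M^3|\delta b|^2$ and (5) is trivial. Otherwise put $e=R\delta b$ and $w_1=w_0-e$, so that $|e|\le M|\delta b|\le1/2$. Since $G_{21}w_1=(I-G_{22}\delta)b$, identity (2) gives

$$
T(K')w_1=Tw_1+G_{12}\delta b.
$$

Moreover, $\operatorname{Re}w_0^Hw_1=(1+|w_1|^2-|e|^2)/2\ge|w_1|-|e|^2/2$. Multiplying by $z_0^H$ and taking real parts, we find

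$$
\big(f(K',t)-f(K)\big)|w_1|\ge\operatorname{Re}a^H\delta b-M|e|^2/2.
$$

Divide by $|w_1|\ge1/2$ and use $\big||w_1|^{-1}-1\big|\le2|e|$. The resulting remainder is at most $2M|e||\delta b|+M|e|^2\le3M^3|\delta b|^2$. ∎

## IV. FREQUENCY SETS

### A. Refinement sequences

We call $(K_1,t_1),\dots,(K_q,t_q)$ an *ε-refinement sequence* if $K_i\in\mathcal A_M$, $t_i$ is a peak of $K_i$, and

$$
f(K_k,t_i)<f(K_k)-\varepsilon\qquad\text{for all }i<k.
$$

Subsequences inherit this property. If a refinement sequence cannot be extended by a controller from a given class, then $\Omega=\{t_1,\dots,t_q\}$ satisfies $f-f_\Omega\le\varepsilon$ on that class. It therefore suffices to bound $q$. The next lemma turns such a sequence into a separated set of points.

**Lemma 3:** Consider an ε-refinement sequence and a number $L>0$. Let $\xi_i$ be points of a convex subset $X$ of a Euclidean space. Let $E_i$ be $C^2$ functions on $X$ with $\|\nabla^2E_i\|\le1/(32L)$. Suppose that for all $i\ne k$,

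$$
f(K_k,t_i)\ge f(K_i)+(E_k-E_i)(\xi_i)-L\,|\nabla(E_k-E_i)(\xi_i)|^2. \tag{6}
$$

Then the points $Z_i=\xi_i+8L\nabla E_i(\xi_i)$ satisfy $|Z_k-Z_i|^2>16L\varepsilon$ for $i\neq k$.

*Proof:* Let $i<k$ and $E=E_k-E_i$. Add (6) to the same inequality with $i$ and $k$ exchanged. As $f(K_k,t_i)<f(K_k)-\varepsilon$ and $f(K_i,t_k)\le f(K_i)$, we get

$$
\varepsilon<E(\xi_k)-E(\xi_i)+L|\nabla E(\xi_i)|^2+L|\nabla E(\xi_k)|^2.
$$

Put $h=\xi_k-\xi_i$ and $e=\nabla E_k(\xi_k)-\nabla E_i(\xi_i)$, and let $\eta$ bound the Hessians. On the segment from $\xi_i$ to $\xi_k$ we have $|\nabla E-e|\le\eta|h|$. Hence

$$
\varepsilon<\langle e,h\rangle+(\eta+4L\eta^2)|h|^2+4L|e|^2. \tag{7}
$$

For $\eta=1/(32L)$, the right side is at most $|h+8Le|^2/(16L)$. ∎

### B. Dynamic controllers

**Theorem 1:** For every plant, every ε-refinement sequence has length at most $C\kappa\,\varepsilon^{-(m+p-1/2)}$. In particular, some set $\Omega$ of at most this size satisfies $0\le f-f_\Omega\le\varepsilon$ on $\mathcal A_M$.

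*Proof:* Put $L=M/2$, and let $\lambda\in(0,1]$ be a constant to be chosen. Divide the sequence into at most $C_\lambda\kappa$ groups with two properties. Within a group, the $t_i$ lie in an interval $[t_\circ,t_\circ+\lambda/\kappa]$, and the matrices $K_i(e^{jt_i})$ lie within $\lambda$ of a constant complex matrix $K_\circ$. We bound the size of one group.

Write $t=t_\circ+\lambda\tau/\kappa$. On the convex set

$$
X=\{(a,b,\tau)\in\mathbb C^m\times\mathbb C^p\times[0,1]:\ |a|,|b|\le2M\},
$$

with the real inner product, define

$$
E_i(a,b,\tau)=\operatorname{Re}a^H\big(K_i(e^{jt})-K_\circ\big)b.
$$

By (1), the matrix in parentheses and its first two $\tau$-derivatives have norm at most $(M+1)\lambda$. Fix $\lambda$, depending only on $M$, so that both $(M+1)\lambda$ and $\|\nabla^2E_i\|$ are at most $1/(32L)$.

Let $\xi_i=(a_i,b_i,\tau_i)$, where $a_i,b_i$ are the vectors (3) for $(K_i,t_i)$. The $(a,b)$-part of $\nabla(E_k-E_i)(\xi_i)$ is $(\delta b_i,\delta^Ha_i)$, with $\delta=(K_k-K_i)(e^{jt_i})$. Thus (4) implies (6). The first two components of $Z_i$ are

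$$
Z_i^a=a_i+D_ib_i,\qquad Z_i^b=b_i+D_i^Ha_i,
$$

where $D_i=8L(K_i(e^{jt_i})-K_\circ)$ has norm at most $1/4$.

Before applying Lemma 3, we remove two dimensions. The right side of (4) is unchanged by

$$
(a_i,b_i)\mapsto e^{j\phi}(a_i/\gamma,\ \gamma b_i),\qquad\gamma>0,\ \phi\in\mathbb R.
$$

It is also unchanged if we replace both vectors by zero when one of them vanishes. So we may first arrange $|a_i|=|b_i|\le M$. From this position, $\gamma=2$ gives $|Z_i^a|\le|Z_i^b|$, and $\gamma=1/2$ gives the reverse inequality. Choose $\gamma\in[1/2,2]$ with $|Z_i^a|=|Z_i^b|$. Then choose $\phi$ so that the first entry of $Z_i^a$ is real. The point $\xi_i$ remains in $X$.

Every $Z_i$ now has the form $(\rho x,\rho y,\theta)$, where $\rho,\theta\in[-C,C]$, $x\in S^{2m-2}$ and $y\in S^{2p-1}$. These points form a Lipschitz image of a compact product of intervals and spheres, of dimension $2(m+p)-1$. By Lemma 3 the $Z_i$ are $\sqrt{8M\varepsilon}$-separated. Their number is therefore at most $C\varepsilon^{-(m+p-1/2)}$. ∎

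**Remark. Fixed accuracy.** The grouping by $K_\circ$ makes $C$ exponential in $mp$. If we omit it and take $K_\circ=0$, inequality (7) still holds with $\eta$ depending only on $M$. The pairs $(\xi_i,\nabla E_i(\xi_i))$ are then separated in a ball of dimension $4(m+p)+2$. A volume comparison gives $q\le\kappa(C_M/\varepsilon)^{2(m+p)+1}$, where $C_M$ depends only on $M$. At fixed accuracy, the growth is thus at most exponential in $m+p$. □

### C. Static gains

The real $m\times p$ matrices of rank at most two form a set of dimension

$$
\nu=\begin{cases}mp,&\min(m,p)\le2,\\2(m+p)-4,&\min(m,p)\ge2.\end{cases}
$$

**Theorem 2:** Every ε-refinement sequence of static gains has length at most $C\varepsilon^{-(m+p-1)}$. If $\min(m,p)\le2$, or if (R) holds, its length is at most $C\varepsilon^{-\nu/2}$.

*Proof:* For the first claim, repeat the proof of Theorem 1 without the variable $\tau$ and without grouping the frequencies.

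Suppose $\min(m,p)\le2$. Take $\xi_i=\operatorname{Re}(a_ib_i^H)\in\mathbb R^{m\times p}$, $E_i(\xi)=\operatorname{Tr}(\xi^TK_i)$ and $L=M^3$. Then (4) implies (6), and the $Z_i$ are bounded in a space of dimension $mp$. This recovers the classical bound of [7], [8].

Now let $m,p\ge3$ and assume (R). Put $A_i=[\operatorname{Re}a_i\ \ \operatorname{Im}a_i]$ and $B_i=[\operatorname{Re}b_i\ \ \operatorname{Im}b_i]$. Choose a plane in $\mathbb R^p$ containing the columns of $B_i$. Selecting a largest $2\times2$ minor of a basis and using Cramer's rule, we find a basis matrix $V_i$ that has $I_2$ in two of its rows and all other entries in $[-1,1]$. Then $B_i=V_iS_i$, where $S_i$ consists of two rows of $B_i$, so $|S_i|\le M$. With $U_i=A_iS_i^T$, every real $\delta$ satisfies

$$
\operatorname{Re}a_i^H\delta b_i=\operatorname{Tr}(U_i^T\delta V_i),\qquad|\delta b_i|\le M|\delta V_i|.
$$

Put $L=6M^5$. Form at most $C$ groups, in each of which the two selected rows agree and all $K_i$ lie within $1/(32L)$ of a real matrix $K_\circ$. Within a group, the pairs $\xi=(U,V)$ range over an affine space of dimension $2m+2(p-2)=\nu$. Set

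$$
E_i(U,V)=\operatorname{Tr}\big(U^T(K_i-K_\circ)V\big).
$$

The Hessian has norm at most $1/(32L)$, and $\nabla_U(E_k-E_i)=(K_k-K_i)V$. Hence (5) implies (6). The $Z_i$ are bounded, and Lemma 3 finishes the proof. ∎

## V. REDUCED PLANTS

A frequency set says nothing about stability. We now turn it into a plant that does. For $R>0$ let

$$
\mathcal S_R(P)=\{K\in\mathcal K_M:\ K\text{ stabilizes }P,\ \|G_{22}(K)\|_\infty\le R\}.
$$

### A. Preparation

We use Jackson's theorem [11, Ch. 7] in the following form. If a stable transfer matrix is $\Lambda$-Lipschitz on the circle, then convolution with a Jackson kernel gives a real polynomial in $\zeta$ of degree at most $l$ within $C\Lambda/l$ of it. The kernel is a probability density, so the bounds (1) are preserved.

A *peak function* at a point $\zeta_0$ of the circle is

$$
\psi(\zeta)=\frac{\sigma}{\sigma+1-\bar\zeta_0\zeta},\qquad\sigma>0.
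$$

It has complex coefficients and order one. It satisfies $|\psi|\le1$ on $\mathbb D$ and $\psi(\zeta_0)=1$. As $\sigma\to0$, it tends to zero uniformly on $\mathbb D$ outside any neighborhood of $\zeta_0$. The *mirror image* of a function $Q$ is $\overline{Q(\bar\zeta)}$.

**Lemma 4:** Let $\zeta_1,\dots,\zeta_q$ be distinct points of the open upper half circle, let $V_1,\dots,V_q$ be complex matrices of equal size, and let $\eta>0$. There is a stable $Q$ of order at most $2\sum_i\operatorname{rank}V_i$ with

$$
\|Q(\zeta_i)-V_i\|\le\eta,\qquad\|Q\|_\infty\le\max_i\|V_i\|+\eta,
$$

and with $\|Q\|\le\eta$ on $\mathbb D$ outside any prescribed neighborhood of the points $\zeta_i,\bar\zeta_i$.

*Proof:* Add $\sum_iV_i\psi_i$ to its mirror image, where $\psi_i$ is a peak function at $\zeta_i$ with $\sigma$ small. ∎

### B. Approximation of the graph

Bounded stable functions cannot be approximated in norm at bounded order, but their graphs can. The *graph* of $Y$ is $\{(\zeta,Y(\zeta)):\zeta\in\mathbb D\}$. We measure the distance between $(\zeta,V)$ and $(\zeta',V')$ by $\max\{\kappa|\zeta-\zeta'|,\|V-V'\|\}$.

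**Lemma 5:** Let $Y$ be stable of size $p\times m$, with $\|Y\|_\infty\le2M$. Let $0<\vartheta<1$ and $\eta>0$, and let $\zeta_1,\dots,\zeta_q$ be as in Lemma 4. There is a stable $\hat Y$ of order at most $C_\vartheta(\kappa+q)$ such that $\|\hat Y(\zeta_i)-Y(\zeta_i)\|<\eta$ and the two graphs are at Hausdorff distance less than $\vartheta$. The constant does not depend on $\eta$.

*Proof:* In this proof constants may depend on $\vartheta$. Put $\rho=\vartheta/5$ and $r=1-\rho/\kappa$. By Cauchy's estimate, $Y(r\zeta)$ is $(2M\kappa/\rho)$-Lipschitz on $\mathbb D$. It is therefore within $\rho$ of a real polynomial $Y_0$ of degree at most $C\kappa$.

The part of the graph of $Y$ over $\{r^2\le|\zeta|\le1,\ \operatorname{Im}\zeta\ge0\}$ has a $\rho$-net of at most $C\kappa$ points $(\zeta^*,Y(\zeta^*))$. To each *target* $\zeta^*$ assign a *site* $\zeta'$ on the open upper half circle, with $\kappa|\zeta'-\zeta^*|\le3\rho$. Add the points $\zeta_i$ as sites that are their own targets. We can take all sites distinct.

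Fix a site. The segment $S$ from $r\zeta'$ to $\zeta^*$ lies within $3\rho/\kappa$ of $\zeta'$. Since $Y(S)$ is connected, it contains a list

$$
V_0=Y(r\zeta'),\ V_1,\ \dots,\ V_h=Y(\zeta^*)
$$

whose consecutive terms are at most $\rho$ apart. In a shortest such list, nonconsecutive terms are more than $\rho$ apart, so $h\le C$. Put $V_{-1}=Y_0(\zeta')$.

Let $\tau>0$. Choose a neighborhood $N_0$ of $\zeta'$ in $\mathbb D$, of radius less than $\rho/\kappa$, on which $\|Y_0-V_{-1}\|\le\tau$. Make these neighborhoods and their conjugates pairwise disjoint. For $l=0,\dots,h$, choose a peak function $\psi_l$ at $\zeta'$ with $|\psi_l|\le\tau$ outside $N_l$. Then choose a neighborhood $N_{l+1}\subset N_l$ of $\zeta'$ on which $|1-\psi_l|\le\tau$.

Let $\hat Y$ be $Y_0$ plus, for every site, the function $\sum_{l=0}^h(V_l-V_{l-1})\psi_l$ and its mirror image. Its order is at most $C(\kappa+q)$. Up to errors that vanish uniformly as $\tau\to0$, it equals

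- $Y_0$ outside the sets $N_0$ and their conjugates;
- $V_{l-1}+(V_l-V_{l-1})\psi_l$ on $N_l\setminus N_{l+1}$, which is within $2\rho$ of $V_l\in Y(S)$;
- $Y(\zeta^*)$ on $N_{h+1}$.

This gives the interpolation property. Up to the same errors, it also puts the graph of $\hat Y$ within $4\rho$ of the graph of $Y$.

Conversely, and again up to these errors, a point $(\zeta,Y(\zeta))$ with $|\zeta|<r^2$ is within $\rho$ of $(\zeta/r,\hat Y(\zeta/r))$. Each net point is within $3\rho$ of $(\zeta',\hat Y(\zeta'))$. The net and conjugation cover the remaining points, at distance at most $4\rho$. Take $\tau$ small. ∎

### C. Construction of the plant

We write $\hat f$ for the closed-loop norm of a second plant $\hat P$.

**Theorem 3:** Suppose $\mathcal A_M\neq\emptyset$. For every nonempty finite $\Omega$ and every $\eta>0$, there is a plant $\hat P$ with the same input and output dimensions as $P$ and order at most $C(\kappa+\#\Omega)$ such that

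$$
\mathcal S_M(P)\subset\mathcal S_{2M}(\hat P)\subset\mathcal S_{3M}(P) \tag{8}
$$

and $|\hat f-f_\Omega|\le\eta$ on $\mathcal S_{2M}(\hat P)$.

*Proof:* Pick $K_0\in\mathcal A_M$. Jackson's theorem gives a polynomial $K_*\in\mathcal K_M$ of degree at most $C\kappa$ within $1/(2M)$ of $K_0$. By the small gain theorem and (2), $\Pi=G(K_*)$ is stable and $\|\Pi\|_\infty\le2M$. Closing $P$ with $K$ is the same as closing $\Pi$ with $J=K-K_*$. For $K\in\mathcal K_M$, the maximum principle shows that $J$ is bounded by $2M$ and $2M\kappa$-Lipschitz on $\mathbb D$.

For $K\in\mathcal S_{3M}(P)$, the inverses $(I-\Pi_{22}J)^{-1}=I+G_{22}(K)J$ are uniformly bounded. The even functions $f(K,\cdot)$ are therefore equicontinuous. At the cost of an arbitrarily small error, we may assume $\Omega=\{t_1,\dots,t_q\}\subset(0,\pi)$. Put $\zeta_i=e^{jt_i}$.

We first treat stability. For matrices $V,J$, let $\gamma(V,J)=\|(I-VJ)^{-1}V\|$, with $\gamma=\infty$ if $I-VJ$ is singular. The identity

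$$
(I-VJ)^{-1}=I+(I-VJ)^{-1}VJ
$$

shows that $\min(\gamma,4M)$ is continuous. Together with the maximum principle, it also shows that $K\in\mathcal K_M$ lies in $\mathcal S_R(P)$ exactly when

$$
\gamma(\Pi_{22}(\zeta),J(\zeta))\le R\qquad\text{for all }\zeta\in\mathbb D. \tag{9}
$$

By uniform continuity, there is a constant $\vartheta\in(0,1)$ with the following property. On $\{\|V\|\le2M+1,\ \|J\|\le2M\}$, changing $V$ by at most $\vartheta$ and $J$ by at most $2M\vartheta$ changes $\min(\gamma,4M)$ by at most $M$. Apply Lemma 5 to $Y=\Pi_{22}$ with this $\vartheta$ and a tolerance $\eta'$. Multiplying $\hat Y$ by a real number close to 1 if necessary, we may also assume that $I+\hat YK_*$ is invertible at $s=\infty$.

Let $L_{11},L_{12},L_{21}$ be real matrix polynomials of degree less than $2q$ that interpolate the corresponding blocks of $\Pi$ at the points $\zeta_i,\bar\zeta_i$. For a stable scalar $W$ of order at most $2q$, set

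$$
\hat\Pi=\begin{bmatrix}WL_{11}&WL_{12}\\L_{21}&\hat Y\end{bmatrix}.
$$

Let $\hat P$ be obtained from $\hat\Pi$ by the feedback $-K_*$, with all inputs and outputs retained. It is proper and has order at most $C(\kappa+q)$. Closing $\hat P$ with $K$ is the same as closing $\hat\Pi$ with $J$. Hence $\mathcal S_R(\hat P)$ is described by (9) with $\hat Y$ in place of $\Pi_{22}$, and does not depend on $W$. The choice of $\vartheta$ now gives (8).

It remains to choose $W$. The performance channel of $\hat P$ is $W\tilde T(K)$, where

$$
\tilde T(K)=L_{11}+L_{12}J(I-\hat YJ)^{-1}L_{21}.
$$

For $K\in\mathcal S_{2M}(\hat P)$, both $(I-\hat YJ)^{-1}$ and $(I-\Pi_{22}J)^{-1}$ are bounded by $C$. Thus $\|\tilde T(K,\zeta_i)-T(K,\zeta_i)\|\le C\eta'$, and the functions $\tilde T(K)$ are uniformly bounded and equicontinuous. Take $W$ from Lemma 4 with $V_i=1$. With a small enough tolerance and neighborhood, $\|W\tilde T(K)\|_\infty$ is uniformly as close as we wish to $\max_i\|\tilde T(K,\zeta_i)\|$. A small $\eta'$ completes the proof. ∎

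**Corollary 1:** If $\mathcal A_M\ne\emptyset$, there is a plant $\hat P$ of order at most $C\kappa\,\varepsilon^{-(m+p-1/2)}$ that satisfies (8) and $|\hat f-f|\le\varepsilon$ on $\mathcal S_{2M}(\hat P)$. If $\kappa=1$ and the error bound is required only for static gains, the order obeys the bounds of Theorem 2, under the assumptions stated there.

*Proof:* By (2), applied at some $K_0\in\mathcal A_M$, we have $\mathcal S_{3M}(P)\subset\mathcal A_{15M^5}$. Apply Theorem 1 or 2 with this constant and accuracy $\varepsilon/2$, and then Theorem 3 with $\eta=\varepsilon/2$. ∎

Consequently, for any structural constraint $\mathcal K$, a minimizer of $\hat f$ over $\mathcal K\cap\mathcal S_{2M}(\hat P)$ stabilizes $P$. Its true cost exceeds the infimum of $f$ over $\mathcal K\cap\mathcal S_M(P)$ by at most $2\varepsilon$.

**Example 3. All-pass plants.** Let all four blocks of $P$ equal $\zeta^n$. The $n$ Hankel singular values of $\zeta^n$ equal 1, so every stable model of lower order has H∞ error at least 1 [4]. Yet $0\in\mathcal A_2$, and Corollary 1 gives a reduced plant of order $O(\kappa\varepsilon^{-3/2})$, independently of $n$. □

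## VI. LOWER BOUNDS

We construct a plant whose cost rises above a fixed quadratic in many separate places. A single frequency accounts for at most one of them, and a plant of order $N$ for at most $C(N+1)$.

### A. Test controllers

Put $r=1-1/(2\kappa)$ in the dynamic case and $r=0$ in the static case. Let $\pi_l=(1-r)r^l$ for $l\ge0$, so that $\sum\pi_l=1$. Let $\mathcal H$ be the real Hilbert space of series $K=\sum X_l\zeta^l$, with $X_l\in\mathbb R^{m\times p}$, under the norm

$$
\|K\|_{\mathcal H}^2=\sum_l|X_l|^2/\pi_l.
$$

For $r=0$ only constants are allowed. For a complex matrix $\Gamma$ define

$$
K_{\Gamma,t}=\sum_l\pi_l\operatorname{Re}(e^{jlt}\Gamma)\zeta^l
=\frac{1-r}2\left(\frac{\Gamma}{1-re^{jt}\zeta}+\frac{\bar\Gamma}{1-re^{-jt}\zeta}\right),
$$

and put $\ell_{\Gamma,t}(K)=\operatorname{Tr}(\Gamma^TK(e^{jt}))$. Expansion in series and the Cauchy–Schwarz inequality give

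$$
\operatorname{Re}\ell_{\Gamma,t}(K)=\langle K_{\Gamma,t},K\rangle_{\mathcal H},\qquad
|\ell_{\Gamma,t}(K)|\le|\Gamma|\,\|K\|_{\mathcal H},\qquad
\|K_{\Gamma,t}\|_{\mathcal H}\le|\Gamma|. \tag{10}
$$

Our test family is

$$
\mathcal F=\{K_{\Gamma,t}:\ \operatorname{rank}\Gamma\le1,\ |\Gamma|\le1,\ t\in[-\pi,\pi]\}.
$$

Its members have order at most two and H∞ norm at most one, and they are static if $r=0$. Since $\sum l\pi_l\le2\kappa$ and $\sum l^2\pi_l\le8\kappa^2$, we have $\mathcal F\subset\mathcal K_8$.

**Lemma 6:** For ε below a constant, there are controllers $K_i=K_{\Gamma_i,t_i}\in\mathcal F$, $1\le i\le q$, with $|\Gamma_i|\le1/16$, distinct $t_i\in(0,\pi)$, and mutual distances in $\mathcal H$ greater than $13\sqrt\varepsilon$. Here $q\ge c\kappa\,\varepsilon^{-(m+p-1/2)}$ in the dynamic case and $q\ge c\,\varepsilon^{-\nu/2}$ in the static case.

*Proof:* In the static case $K_{\Gamma,t}=\operatorname{Re}\Gamma$. By the singular value decomposition, every real matrix of rank at most two has this form, with $\operatorname{rank}\Gamma\le1$ and $|\Gamma|$ equal to the sum of its singular values. Take a grid in a fixed $\nu$-dimensional patch of these matrices, and arbitrary distinct $t_i$.

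In the dynamic case, let $t,t'\in[\pi/3,2\pi/3]$ and $|\Gamma|,|\Gamma'|\in[1/32,1/16]$. We claim that

$$
\|K_{\Gamma,t}-K_{\Gamma',t'}\|_{\mathcal H}^2\ge c\big(|\Gamma-\Gamma'|^2+\min\{1,\kappa^2(t-t')^2\}\big). \tag{11}
$$

Put $g_l=\operatorname{Re}(e^{jlt}\Gamma)$, define $g_l'$ likewise, and let $d_l=|g_l-g_l'|$. The left side of (11) is $\sum\pi_ld_l^2$. We have

$$
e^{jlt}\Gamma=g_l+j\,\frac{g_l\cos t-g_{l+1}}{\sin t},\qquad g_l+g_{l+2}=2g_{l+1}\cos t.
$$

The first identity gives $|g_{l+1}|+|g_{l+2}|\ge c$. Subtracting the primed version of the second, at $l$ and at $l+1$, then gives $|t-t'|\le C(d_l+\dots+d_{l+3})$. By the first identity again, the same bound holds for $|e^{jlt}\Gamma-e^{jlt'}\Gamma'|$. Since $r\ge1/2$, it follows that

$$
C\sum_l\pi_ld_l^2\ge\sum_l\pi_l|e^{jl(t-t')}\Gamma-\Gamma'|^2=|\chi\Gamma-\Gamma'|^2+(1-|\chi|^2)|\Gamma|^2,
$$

where $\chi=(1-r)/(1-re^{j(t-t')})$. With $S=r|1-e^{j(t-t')}|^2$, we compute

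$$
1-|\chi|^2=\frac S{S+(1-r)^2}\ge c\min\{1,\kappa^2(t-t')^2\},\qquad|1-\chi|^2=r(1-|\chi|^2).
$$

This proves (11).

The complex rank-one matrices form a manifold of real dimension $2(m+p-1)$. Take a grid of spacing $C\sqrt\varepsilon$ in a fixed patch of it, and a grid of spacing $C\sqrt\varepsilon/\kappa$ in $t$. Their product has the required size and separation. A slight perturbation makes the $t_i$ distinct. ∎

### B. The plant

Assume $\varepsilon\le1/100$. Let $s_i=\ell_{\Gamma_i,t_i}(K_i)$, so that $|s_i|\le1/256$. The map $\mu\mapsto1+\overline{s_i/\mu}$ sends the disc $|\mu-1|\le1/2$ into itself, and so has a fixed point $\mu_i$. Put $\ell_i=\ell_{\Gamma_i,t_i}/\mu_i$. Then $|\ell_i(K)|\le\|K\|_{\mathcal H}/8$ and $\overline{1+\ell_i(K_i)}=\mu_i$.

By (10), $K_i$ is therefore a stationary point of the quadratic $|1+\ell_i(K)|^2-\|K\|^2_{\mathcal H}$. Define

$$
\Phi(K)=2+\|K\|_{\mathcal H}^2+10\varepsilon,\qquad\varphi_i(K)=|1+\ell_i(K)|^2+h_i^2,
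$$

where $h_i\in(0,1.15)$ is chosen so that $\varphi_i(K_i)=\Phi(K_i)+10\varepsilon$. Expanding at $K_i$ gives

$$
\varphi_i(K)\le\Phi(K)+10\varepsilon-\tfrac12\|K-K_i\|_{\mathcal H}^2. \tag{12}
$$

Write $\ell_i(K)=\alpha_iK(e^{jt_i})\beta_i$, with a row $\alpha_i$ and a column $\beta_i$ of norm at most $1/\sqrt8$. Lemma 4 gives stable functions $\alpha,\beta,h$, of norms at most $0.4$, $0.4$ and $1.2$, whose values at $e^{jt_i}$ are as close as we wish to $\alpha_i,\beta_i,h_i$. Next choose short disjoint intervals $I_i\subset(0,\pi)$ around the $t_i$. Finally take $W$ from Lemma 4, with values close to 1 at $e^{jt_i}$, norm close to 1, and small modulus outside the intervals $\pm I_i$. Set

$$
P_{11}=W\begin{bmatrix}1\\h\end{bmatrix},\qquad P_{12}=W\begin{bmatrix}\alpha\\0\end{bmatrix},\qquad P_{21}=\beta,\qquad P_{22}=0. \tag{13}
$$

This plant is stable and satisfies (R). For $K\in\mathcal F$,

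$$
f(K,t)^2=|W|^2\big(|1+\alpha K\beta|^2+|h|^2\big)\le4
$$

and $\|G(K)\|_\infty\le3$. Thus $\mathcal F\subset\mathcal A_8$. As $\mathcal F$ is equicontinuous, the choices above can be made so that, for all $K\in\mathcal F$,

$$
\begin{aligned}
f(K,t_i)^2&\ge\varphi_i(K)-\varepsilon,\\
f(K,t)^2&\le\varphi_i(K)+\varepsilon&&\text{for }t\in\pm I_i,\\
f(K,t)^2&\le1&&\text{for all other }t.
\end{aligned} \tag{14}
$$

### C. Counting components

We use Hardt's triviality theorem [12]. For a semialgebraic set $\mathcal Z\subset\mathbb R^a\times\mathbb R^b$, it partitions $\mathbb R^a$ into finitely many semialgebraic sets $\Lambda_k$. The part of $\mathcal Z$ over $\Lambda_k$ is homeomorphic to $\Lambda_k\times F_k$, compatibly with the projection, for a semialgebraic set $F_k$. Each $F_k$ has finitely many connected components.

**Theorem 4:** There are $c,\varepsilon_0>0$, depending only on $m,p$, such that the following holds for all $\kappa\ge1$ and $\varepsilon\le\varepsilon_0$. There is a stable plant with $P_{22}=0$, scalar $w$, two-dimensional $z$ and $\mathcal F\subset\mathcal A_8$ for which:

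1. every $\Omega$ with $f-f_\Omega\le\varepsilon$ on $\mathcal F$ has at least $c\kappa\,\varepsilon^{-(m+p-1/2)}$ elements;
2. every plant $\hat P$ with the same input and output dimensions that is stabilized by all of $\mathcal F$ and satisfies $|\hat f-f|\le\varepsilon$ on $\mathcal F$ has order at least $c\kappa\,\varepsilon^{-(m+p-1/2)}$.

For the static test family, both statements hold with the bound $c\,\varepsilon^{-\nu/2}$.

*Proof:* Take the plant (13). Let $B_i$ be the closed ball in $\mathcal H$ of radius $\sqrt{40\varepsilon}$ about $K_i$. These balls are disjoint. By (12) and (14), for $K\in\mathcal F$,

$$
f(K_i)^2\ge\Phi(K_i)+9\varepsilon,\qquad
f(K,t)^2\le\Phi(K)-9\varepsilon\ \text{ unless }K\in B_i\text{ and }t\in\pm I_i\text{ for some }i. \tag{15}
$$

Since $f\le2$, an error of ε in $f$ changes $f^2$ by at most $5\varepsilon$. A set $\Omega$ as in statement 1 must therefore meet each of the $q$ disjoint sets $\pm I_i$. Lemma 6 gives the bound.

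For statement 2, let $N$ be the order of $\hat P$. This plant is stable because $0\in\mathcal F$. Parametrize $\mathcal F$ by $\theta=(\Gamma,e^{jt})$, which ranges over a fixed semialgebraic set, and consider

$$
U=\{\theta:\ \hat f(K_\theta)^2>\Phi(K_\theta)\}.
$$

The map $\theta\mapsto K_\theta$ is continuous into $\mathcal H$. By (15), it sends $U$ into $\bigcup_iB_i$, and its image contains every $K_i$. Hence $U$ has at least $q$ connected components.

We now bound this number in terms of $N$. Both $K_\theta(\zeta)$ and

$$
\|K_\theta\|_{\mathcal H}^2=\tfrac12|\Gamma|^2+\tfrac12\operatorname{Re}\frac{(1-r)\operatorname{Tr}(\Gamma^T\Gamma)}{1-re^{2jt}}
$$

are semialgebraic in $(r,\zeta,\theta)$, for $0\le r<1$ and $|\zeta|=1$. Let $V$ range over complex matrices partitioned like $P$. Let $\mathcal Z$ be the set of $((\varepsilon,r,\zeta,V),\theta)$ for which $I-V_{22}K_\theta(\zeta)$ is invertible and

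$$
\big\|V_{11}+V_{12}K_\theta(\zeta)(I-V_{22}K_\theta(\zeta))^{-1}V_{21}\big\|^2>\Phi(K_\theta).
$$

This semialgebraic set depends only on $m$ and $p$. Fix a Hardt partition for it, and finitely many polynomials whose signs define the sets $\Lambda_k$.

Consider the curve obtained by evaluating $(\varepsilon,r,\zeta,\hat P)$ at $s=j\omega$, for $\omega\in\mathbb R\cup\{\infty\}$. Its real coordinates are rational in $\omega$, with numerators and a common denominator of degree at most $2N+2$. Each defining polynomial therefore vanishes on the curve either identically or at no more than $C(N+1)$ values of $\omega$. So the axis splits into at most $C(N+1)$ points and intervals, each mapped into a single $\Lambda_k$.

Over such a piece $I$, the pairs $(\omega,\theta)$ that belong to $\mathcal Z$ form a set homeomorphic to $I\times F_k$, which has at most $C$ components. The set $U$ is the union of the projections of these sets. Thus $q\le C(N+1)$, and Lemma 6 completes the proof when $\varepsilon_0$ is small. ∎

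For $M\ge8$, the family $\mathcal F$ is contained in both $\mathcal A_M$ and $\mathcal S_M(P)$. Theorem 4 therefore matches Theorem 1, the second bound of Theorem 2, and the corresponding bounds of Corollary 1.

## VII. CONCLUSION

For stable controllers with the bounds (1) and a bounded closed loop, the worst-case size of an ε-accurate finite model is of exact order $\kappa\,\varepsilon^{-(m+p-1/2)}$. This holds whether the model is a frequency set or a plant. The bound does not involve the order of the original plant, and controllers of arbitrary order require no more than those of order two.

Theorem 1 also applies along the run of an algorithm such as that of [1]. If the trial controllers are admissible, and a peak is added and kept whenever the model error exceeds ε, it bounds the total number of additions.

We have not optimized the constants. The reduced plants contain artificial, lightly damped modes and need not be close to $P$ in norm. The lower bounds concern uniform accuracy, so a method that seeks only a critical point may need fewer frequencies. For static gains with $m,p\ge3$ and without (R), we have only placed the exponent between $m+p-2$ and $m+p-1$.
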